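# Doubling the Width Suffices for Layer-wise Equivariance: A Short Proof via Even and Odd Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

An invariant neural network need not have equivariant layers. For two-layer ReLU networks, Chen, Qin, Tian, He and Tao show that layer-wise equivariance can be restored by at most doubling the width. This paper gives a short, self-contained proof of their theorem. We split the network into its even and odd parts. The group permutes the vectors of the even part up to sign and fixes the rows of the odd part. A dimension count then fits both parts into twice the original width. The proof has no case distinction and holds for every output dimension and every linear representation of any group, finite or infinite. The same tools show that the factor two is optimal at every width of at least three.

## 1 Introduction

Symmetry is a widely used inductive bias in models for images, point clouds and graphs (Cohen & Welling, 2016; Bronstein et al., 2021). It is usually imposed one layer at a time, which gives *layer-wise equivariant networks* (LENs). A learning task, however, constrains only the input-output map. Networks that satisfy this weaker constraint are *general equivariant networks* (GENs).

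How much expressive power does the layer-wise design give up? Chen et al. (2026) answer this for invariant two-layer ReLU networks. At equal width, LENs can be strictly weaker than GENs. Their main theorem (Theorem 6.2 there) bounds the gap independently of the group:

$$
\{\text{invariant functions of width-}m\text{ GENs}\}\ \subseteq\ \{\text{functions of width-}2m\text{ LENs}\}.
$$

We give a simpler proof of this inclusion. It consists of Lemmas 4.1 and 4.2 and the three steps following Theorem 6.1, and it uses no outside result.

**Absolute values and channel vectors.** We need two elementary facts. Absolute values of linear forms can cancel only when the forms are parallel. An invariant function built from a symmetric set of channel vectors is computed by a LEN with those channel vectors.

**Drawback of equivariance.** The first fact extends the three-versus-six example of Chen et al. to an $m$-versus-$2m$ example for each $m\ge3$.

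**Compensation by doubling.** Suppose the even part of a width-$m$ network has $k$ terms. Then the odd part needs at most $m-k$ further vectors, all of which can be taken to be fixed by the group. Using each vector with both signs gives at most $2m$ neurons.

## 2 Related Works

**Proofs of the doubling theorem.** Chen et al. (2026) define boundary hyperplanes through one-sided limits of a feature function, characterize them by the weights, and prove that they are symmetric. They then average the network over the group and compress the result by merging orbits and dividing out stabilizers. Their final count separates the cases $N\le m-1$ and $N=m$, where $N$ is the number of boundary hyperplanes.

They also point out a second route, through Agrawal & Ostrowski (2022), which is the work closest to ours. That paper classifies scalar invariant networks, with biases, for finite orthogonal groups. It constructs a unique canonical form relative to a fundamental domain and deduces that the group acts on the neurons by signed permutations. The idea that uniqueness forces the group to permute the neurons comes from this line of work. Shahverdi et al. (2026) develop it for general architectures under an identifiability hypothesis, which ReLU networks can violate.

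**Representations of shallow ReLU networks.** Isolating a neuron by its non-differentiability, as in Lemma 4.1, is standard (Petzka et al., 2020; Dereich & Kassing, 2022; Ramakrishnan, 2026). So is writing a network as absolute values plus a linear term. Lindsey (2026) uses this form to find the minimum width of a vector-valued network without symmetry constraints. Her formula involves the rank of a residual linear map modulo a span of hyperplane normals, and our dimension count is an elementary relative of it.

**Equivariant layers.** Godfrey et al. (2022) and Bökman & Kahl (2023) describe the representations that commute with ReLU. Averaging to obtain equivariance is classical; see Elesedy & Zaidi (2021). Using every channel vector with both signs is the concatenated ReLU of Shang et al. (2016). Normalizing the output weights is a device that Chen et al. use for their Theorem 4.6.

## 3 Problem Settings

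**General networks (GNs).** Let $\sigma(t)=\max(t,0)$, applied coordinatewise. A GN of width $m$ computes

$$
F(x)=W^{(2)}\sigma(W^{(1)}x)=\sum_{i=1}^m\beta_i\,\sigma(\langle\alpha_i,x\rangle),\qquad \alpha_i\in\mathbb R^n,\quad \beta_i\in\mathbb R^d .
$$

The rows $\alpha_i$ of $W^{(1)}$ are its *channel vectors*. Two nonzero vectors are *parallel* if they span the same line.

**General equivariant networks (GENs).** Fix a group $G$ and a representation $\rho:G\to GL(n,\mathbb R)$. As in the theorem of Chen et al., the action on the output is trivial. A GEN is thus a GN whose function is *invariant*: $F\circ\rho_g=F$ for all $g\in G$. We do not require $G$ to be finite or $\rho$ to be orthogonal.

**Layer-wise equivariant networks (LENs).** A GN is a LEN if $G$ has a representation $\psi$ on the hidden layer such that, for all $g\in G$,

$$
W^{(1)}\rho_g=\psi_gW^{(1)},\qquad \sigma\circ\psi_g=\psi_g\circ\sigma,\qquad W^{(2)}\psi_g=W^{(2)}. \tag{1}
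$$

Every LEN is a GEN. A LEN can be padded to any larger width with zero neurons on which $G$ acts trivially.

**Expressive power.** Given a target $s$ and an input distribution $P$, let $R_{\rm GN}(m)$, $R_{\rm GEN}(m)$ and $R_{\rm LEN}(m)$ be the infimum of $\mathbb E_{x\sim P}\|F(x)-s(x)\|_2^2$ over the width-$m$ networks of each class.

## 4 Absolute Values and Channel Vectors

This section proves the two lemmas used in the rest of the paper.

### 4.1 Absolute Values Cancel Line by Line

**Lemma 4.1.** *Let $u_i\in\mathbb R^n$ and $c_i\in\mathbb R^d$ be finitely many vectors with $\sum_i c_i|\langle u_i,x\rangle|=0$ for all $x$. Then for every line $\ell=\mathbb Ru$, the terms with $u_i\in\ell$ sum to zero.*

*Proof.* These terms sum to $c|\langle u,x\rangle|$ for some $c\in\mathbb R^d$. Since $u^\perp$ is not a finite union of proper subspaces, it contains a point $x_0$ with $\langle u_i,x_0\rangle\ne0$ for all $u_i\notin\ell$. The terms with $u_i\notin\ell$ are linear near $x_0$, hence so is $c|\langle u,x\rangle|$. At $x=x_0+tu$ this function equals $c\|u\|^2|t|$, so $c=0$. ∎

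### 4.2 Symmetric Channel Vectors Yield LENs

Call a finite set $A\subset\mathbb R^n$ *symmetric* if $\rho_g^\top A\subseteq A$ for all $g\in G$. Each $\rho_g^\top$ is injective, so it then permutes $A$.

**Lemma 4.2.** *If $A$ is symmetric and $F(x)=\sum_{a\in A}v_a\,\sigma(\langle a,x\rangle)$ is invariant, then a LEN of width $|A|$ computes $F$.*

*Proof.* Write $F(x)=V\sigma(Wx)$, where the rows of $W$ are the elements of $A$. The rule $(\psi_gy)_a=y_{\rho_g^\top a}$ defines a representation by permutation matrices. It commutes with $\sigma$ and satisfies $\psi_gW=W\rho_g$. Therefore

$$
V\psi_g\,\sigma(Wx)=F(\rho_gx)=F(x)\qquad\text{for all }g\in G.
$$

The permutation group $H=\psi(G)$ is finite. The matrices $W^{(1)}=W$ and $W^{(2)}=\frac1{|H|}\sum_{\pi\in H}V\pi$ compute $F$ and satisfy (1). ∎

## 5 Drawback of Equivariance at Fixed Width

Before proving the upper bound, we show that it cannot be improved. The proof of the main theorem does not depend on this section.

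**Example 5.1.** For $m\ge3$, define vectors in $\mathbb R^2$ by

$$
u_j=(-1,j)\quad(1\le j\le m-2),\qquad u_{m-1}=(m-2,0),\qquad u_m=\Big(0,-\tbinom{m-1}{2}\Big).
$$

They are pairwise non-parallel and sum to zero. Since $\sigma(t)=\frac12(|t|+t)$,

$$
s_m(x):=\sum_{j=1}^m\sigma(\langle u_j,x\rangle)=\frac12\sum_{j=1}^m|\langle u_j,x\rangle| .
$$

Let $G$ be any matrix group that contains $-I$ and leaves $s_m$ invariant, such as $\{\pm I\}$. Taking $m=3$ and the group generated by $-I$ and the coordinate swap gives the example of Chen et al.

**Theorem 5.2.** *For the target $s_m$ and the group $G$ of Example 5.1, the following hold.*

1. *If $P$ has a finite second moment and is not concentrated at $0$, then $R_{\rm GN}(1)<R_{\rm GEN}(1)$.*
2. *A GEN of width $m$ computes $s_m$, but every LEN that computes $s_m$ has width at least $2m$.*

Appendix A contains the proof.

## 6 Compensation by Enlarging the Width

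We first treat exact representation and then draw the consequences for approximation.

### 6.1 Realizable Case

By Lemma 4.2, it is enough to express the given function using a symmetric set of at most $2m$ channel vectors. The output weights may be arbitrary.

**Theorem 6.1** (Chen et al., 2026, for finite $G$)**.** *Every invariant function $F:\mathbb R^n\to\mathbb R^d$ computed by a network of width $m$ is computed by a LEN of width at most $2m$.*

*Proof.* **Step 1: split by parity.** The identity $\sigma(t)=\frac12(|t|+t)$ gives

$$
F(x)=\frac12\sum_{i=1}^m\beta_i|\langle\alpha_i,x\rangle|+Lx,\qquad L=\frac12\sum_{i=1}^m\beta_i\alpha_i^\top .
$$

In the first sum, combine terms with parallel $\alpha_i$, discard the terms that vanish, and move the length of each coefficient inside the absolute value. This yields

$$
F(x)=\sum_{j=1}^k b_j|\langle a_j,x\rangle|+Lx,\qquad \|b_j\|=1,\quad k\le m. \tag{2}
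$$

Here the $a_j$ are pairwise non-parallel and, after renumbering the neurons, $a_j$ is a nonzero multiple of $\alpha_j$. The sum in (2) is $\frac12(F(x)+F(-x))$ and the linear term is $\frac12(F(x)-F(-x))$. Each $\rho_g$ is linear, so both are invariant.

**Step 2: the even part gives a symmetric set.** For $g\in G$, invariance of the even part reads

$$
\sum_{j=1}^k b_j|\langle\rho_g^\top a_j,x\rangle|=\sum_{l=1}^k b_l|\langle a_l,x\rangle| .
$$

On each side, the terms are nonzero and their vectors span distinct lines. By Lemma 4.1, each term on the left equals a term on the right. That is, for each $j$ there are $l$ and $\lambda$ with $\rho_g^\top a_j=\lambda a_l$ and $|\lambda|b_j=b_l$. Taking norms gives $\lambda=\pm1$. Hence $\{\pm a_1,\dots,\pm a_k\}$ is symmetric.

**Step 3: the odd part fits into the remaining width.** While some row of $L$ lies outside the span of the list $a_1,a_2,\dots$, append that row to the list. Each addition raises the dimension of the span by one. The span starts as $\operatorname{span}(\alpha_1,\dots,\alpha_k)$ and stays inside $\operatorname{span}(\alpha_1,\dots,\alpha_m)$, so at most $m-k$ rows are appended. We obtain a list $a_1,\dots,a_r$ with $r\le m$ and

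$$
Lx=\sum_{j=1}^r c_j\langle a_j,x\rangle\qquad\text{for some }c_j\in\mathbb R^d. \tag{3}
$$

Invariance of the odd part means $L\rho_g=L$, so every $\rho_g^\top$ fixes every row of $L$. Thus $A=\{\pm a_1,\dots,\pm a_r\}$ is symmetric, and $|A|\le2m$.

Substituting $|t|=\sigma(t)+\sigma(-t)$ in (2) and $t=\sigma(t)-\sigma(-t)$ in (3) expresses $F$ with channel vectors in $A$. Lemma 4.2 completes the proof. ∎

Two choices make this argument shorter than the earlier ones. First, the linear term in (2) is itself invariant. In the canonical form of Agrawal & Ostrowski, each hyperplane must be oriented, and the linear term acquires a correction when the group reverses an orientation. Absolute values need neither the orientation nor the correction.

Second, Step 3 adds only the directions that are missing. No network of width $|G|m$ is formed, so there are no orbits to merge and no stabilizers to count. When $k=m$, nothing is added, so this case needs no separate treatment. Step 3 also replaces the intermediate bound of $2N+2$ neurons used by Chen et al., which does not extend to vector outputs. For the trivial group, the identity map of $\mathbb R^3$ has $N=0$, yet two neurons cannot compute it.

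### 6.2 Non-realizable Case

Theorem 6.1 immediately compares LENs with GENs on arbitrary targets. Lemma 4.2 also recovers the comparison with GNs, which Chen et al. obtain from the averaging inequality of Elesedy & Zaidi (2021).

**Corollary 6.2.** *For every $s$ and $P$, we have $R_{\rm LEN}(2m)\le R_{\rm GEN}(m)$. If $G$ is finite and both $s$ and $P$ are invariant, then also $R_{\rm LEN}(|G|m)\le R_{\rm GN}(m)$.*

Appendix B contains the proof.

## 7 Conclusions

The doubling theorem follows from treating the even and odd parts of a ReLU network separately. The even part supplies $k$ pairs of opposite vectors that the group permutes, and the odd part adds at most $m-k$ pairs that the group fixes. The resulting bound $2m$ holds for all groups, input representations and output dimensions, and it is attained for every $m\ge3$.

## Appendix A: Proof of Theorem 5.2

**Part 1.** A one-neuron GEN satisfies $\beta\sigma(\langle\alpha,x\rangle)=\beta\sigma(-\langle\alpha,x\rangle)$. At each $x$ one side vanishes, so the network is zero and $R_{\rm GEN}(1)=\mathbb E\,s_m^2<\infty$.

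Since $s_m>0$ away from the origin, some $f(x)=\sigma(\langle u_j,x\rangle)$ is positive with positive probability. As $0\le f\le s_m$, we get $R_{\rm GN}(1)\le\mathbb E(s_m-f)^2<\mathbb E\,s_m^2$.

**Part 2.** The formula defining $s_m$ is a GEN of width $m$. Now take any LEN that computes $s_m$, with weights $\alpha_i,\beta_i$ and hidden representation $\psi$. Comparing even parts gives

$$
\sum_i\beta_i|\langle\alpha_i,x\rangle|=\sum_{j=1}^m|\langle u_j,x\rangle| .
$$

By Lemma 4.1, each of the $m$ lines $\mathbb Ru_j$ contains a nonzero channel vector.

We next verify the known form of $\psi_g$ (Godfrey et al., 2022). By (1), each row $w$ of $\psi_g$ satisfies $\sigma(\langle w,y\rangle)=\langle w,\sigma(y)\rangle$ for all $y$. Taking $y=e_p$ gives $w_p\ge0$. Taking $y=w_qe_p-w_pe_q$ with $p\ne q$ then gives $w_pw_q=0$. Since $\psi_g$ is invertible, $w$ has exactly one nonzero entry, and that entry is positive.

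For $\rho_g=-I$, the equation $-W^{(1)}=\psi_gW^{(1)}$ now shows that each $-\alpha_i$ is a positive multiple of a channel vector. Each line $\mathbb Ru_j$ therefore contains two nonzero channel vectors pointing in opposite directions, and the width is at least $2m$. ∎

## Appendix B: Proof of Corollary 6.2

The first inequality follows from Theorem 6.1 and padding.

For the second, let $f$ be a GN with channel vectors $\alpha_1,\dots,\alpha_m$, and set $\bar f=\frac1{|G|}\sum_{g}f\circ\rho_g$. This function is invariant. It is built from the symmetric set $\{\rho_g^\top\alpha_i: g\in G,\ 1\le i\le m\}$, which has at most $|G|m$ elements. By Lemma 4.2, a LEN of width at most $|G|m$ computes it. Convexity and the invariance of $s$ and $P$ give

$$
\mathbb E\|\bar f(x)-s(x)\|_2^2\le\frac1{|G|}\sum_{g\in G}\mathbb E\|f(\rho_gx)-s(\rho_gx)\|_2^2=\mathbb E\|f(x)-s(x)\|_2^2 .
$$

Taking the infimum over $f$ proves the claim. ∎
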